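# Kernel Trace Distance: Convergence Rates through a One-Sided Eigenvalue Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel trace distance compares two probability measures by the Schatten 1-norm of the difference of their RKHS density operators. Castellanos, Korba, Mozharovskyi and Janati proved that empirical measures converge in this distance at dimension-free rates when the eigenvalues decay polynomially or exponentially. Their proof relies on kernel PCA estimates and matrix concentration. We prove the same theorem with a dimension count, one variance computation and two elementary integrals. The proof uses fewer assumptions, gives explicit constants and saves a logarithmic factor in the exponential case. A separate short argument improves the rates to the best possible under these assumptions.

## 1 INTRODUCTION

Whether it serves as a test statistic or as a training loss, a distance between distributions is usually evaluated on samples. One therefore needs to know how fast the empirical measure $\mu_n$ approaches $\mu$. For the Maximum Mean Discrepancy (MMD) (Gretton et al., 2012) this is easy. The distance is a Hilbert norm, and a variance computation gives the rate $n^{-1/2}$.

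The kernel trace distance $d_{KT}$ of Castellanos et al. (2025) is more discriminative than MMD, but it is not a Hilbert norm. Their main result (Theorem 4.2 there) states that, in probability,

$$
d_{KT}(\mu,\mu_n)\lesssim n^{-\frac12+\frac1{2\alpha}}
\qquad\text{or}\qquad
d_{KT}(\mu,\mu_n)\lesssim \frac{(\log n)^{3/2}}{\sqrt n},
\tag{1}
$$

according as the eigenvalues $\lambda_i$ of the density operator $\Sigma_\mu$ are of order $i^{-\alpha}$ or $e^{-\tau i}$. This raises a question: *is the variance computation for MMD already enough to prove (1)?*

It is, provided one looks at only half of the spectrum. The operator $\Sigma_\mu-\Sigma_{\mu_n}$ has trace zero, so its trace norm is twice the sum of its positive eigenvalues. The $i$-th positive eigenvalue is at most $\lambda_i$, whatever the sample, and it is also at most an MMD. Hence

$$
\mathbb E\, d_{KT}(\mu,\mu_n)\le 2\sum_i\min(\lambda_i,n^{-1/2}),
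$$

and summing this series gives (1).

**Related works.** The only earlier proof of (1) that we know is the original one. It splits $\Sigma_\mu-\Sigma_{\mu_n}$ into four terms, using spectral projectors of both operators. It controls these terms with results of Blanchard et al. (2007), Rudi et al. (2013) and Sterge et al. (2020) and with a matrix Bernstein inequality (Tropp, 2015), and then optimises the rank of the projectors. None of these steps is needed here. A dimension-dependent bound for the same quantity appears in Sreekumar and Weinberger (2026).

Our deterministic step comes from quantum information theory. The closest argument is that of Coles et al. (2019). They combine the trace-zero identity with Weyl's eigenvalue inequality to bound the trace distance between matrices of low rank or low entropy. For approximately low-rank matrices, Bădescu et al. (2017, Section 5.4) compare norms by a block decomposition, and Guţă et al. (2018, Section VIII) do so by a rank truncation. Lemma 3.1 below is essentially the latter comparison, optimised over the rank, and we do not claim the inequality as new. We obtain it term by term from the observation of Coles et al., which makes truncation unnecessary. The sharper trace bound of Section 4.2 is an operator analogue of the estimates of Berend and Kontorovich (2013) for distributions on countable sets.

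**Contributions.**

(i) We give a short, self-contained proof of (1). It holds in expectation for every $n$, and requires neither simple eigenvalues nor lower bounds on them.

(ii) Independently, we find the optimal dependence on $\alpha$ for the empirical measure, and we improve the rates of Castellanos et al. for the kernel Bures distance.

**Organisation of the paper.** Section 2 fixes notation. Sections 3 and 4.1 contain the entire proof of (1). Section 4.2 states the sharper rates, which are proved in Appendix A.

## 2 Kernel Trace Distance

Let $k$ be a positive semi-definite kernel on $\mathcal X$, with RKHS $\mathcal H$ and feature map $\varphi$. For $u,v\in\mathcal H$, we write $uv^*$ for the operator $w\mapsto\langle v,w\rangle u$. Two assumptions are in force throughout. Both are also made by Castellanos et al.

**Assumption 0.** $\mathcal X$ is a topological space with its Borel $\sigma$-algebra, $k$ is continuous, and $\mathcal H$ is separable.

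**Assumption 1.** $k(x,x)=1$ for every $x\in\mathcal X$.

### 2.1 Background

**Schatten norms.** The norms $\|T\|_1$ and $\|T\|_2$ of a compact operator are the $\ell^1$ and $\ell^2$ norms of its singular values (Simon, 2005). If $T$ is self-adjoint, the singular values are the absolute values of the eigenvalues. The norm $\|\cdot\|_2$ comes from the inner product $\operatorname{Tr}(U^*T)$.

**RKHS density operators (Bach, 2022).** For a probability measure $\mu$, set

$$
\Sigma_\mu=\int_{\mathcal X}\varphi(x)\varphi(x)^*\,d\mu(x).
$$

The integrand is a continuous family of rank-one orthogonal projectors. The integral therefore exists in trace norm, and $\Sigma_\mu$ is positive semi-definite with trace one. We write

$$
\Sigma_\mu=\sum_{i\ge1}\lambda_i\,e_ie_i^*,\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,
$$

with orthonormal $e_i$. If the rank is finite, we set $\lambda_i=0$ and $e_i=0$ beyond it.

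### 2.2 Definition

**Definition 2.1** (Castellanos et al., 2025). The *kernel trace distance* is $d_{KT}(\mu,\nu)=\|\Sigma_\mu-\Sigma_\nu\|_1$.

Two other distances will appear.

- The quantity $\|\Sigma_\mu-\Sigma_\nu\|_2$ is the MMD for the kernel $k^2$, since $x\mapsto\varphi(x)\varphi(x)^*$ is a feature map for that kernel.
- The kernel Bures distance is given by $d_{KBW}(\mu,\nu)^2=2-2\|\Sigma_\nu^{1/2}\Sigma_\mu^{1/2}\|_1$. It plays no part in the proof of (1).

## 3 Comparison with MMD

The next bound involves the spectrum of only one of the two measures. For this reason we never have to study the eigenvalues or eigenvectors of the empirical operator.

**Lemma 3.1.** *Let $\mu,\nu$ be probability measures, and let $(\lambda_i)$ be the eigenvalues of $\Sigma_\mu$. Then*

$$
d_{KT}(\mu,\nu)\le 2\sum_{i\ge1}\min\big(\lambda_i,\ \|\Sigma_\mu-\Sigma_\nu\|_2\big).
$$

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $\Delta=\Sigma_\mu-\Sigma_\nu$, counted with multiplicity. The list may be finite or empty. Since $\operatorname{Tr}\Delta=0$, we have $\|\Delta\|_1=2\sum_i s_i$. Each $s_i$ is at most $\|\Delta\|_2$, so it remains to check Weyl's inequality $s_i\le\lambda_i$.

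Orthonormal eigenvectors of $\Delta$ for $s_1,\dots,s_i$ span a space of dimension $i$. This space contains a unit vector $v$ orthogonal to $e_1,\dots,e_{i-1}$. Since $\Sigma_\nu$ is positive semi-definite,

$$
s_i\le\langle v,\Delta v\rangle\le\langle v,\Sigma_\mu v\rangle\le\lambda_i. \qquad\blacksquare
$$

## 4 Statistical Properties

### 4.1 Convergence rate

Let $\mu_n$ be the empirical measure of independent samples $x_1,\dots,x_n$ from $\mu$. The notation $Y_n\lesssim_{\mu^{\otimes n}}b_n$ means that for each $\delta\in(0,1)$ there is a constant $c_\delta$ with $\mathbb P(Y_n\le c_\delta b_n)\ge\delta$ for all $n\ge2$. This is the sense in which (1) is stated. For $Y_n\ge0$, it follows from $\mathbb EY_n\le Cb_n$ by Markov's inequality, with $c_\delta=C/(1-\delta)$.

We keep only the upper halves of the original decay assumptions.

**Assumption P (Polynomial).** There are $\alpha>1$ and $A>0$ such that $\lambda_i\le Ai^{-\alpha}$ for all $i$.

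**Assumption E (Exponential).** There are $\tau>0$ and $B\ge1$ such that $\lambda_i\le Be^{-\tau i}$ for all $i$.

The condition $B\ge 1$ is no restriction, since $B$ can be increased.

**Lemma 4.1.** *For $0<t\le1$,*

$$
\sum_{i\ge1}\min(\lambda_i,t)\le
\begin{cases}
\dfrac{\alpha}{\alpha-1}\,A^{1/\alpha}\,t^{1-1/\alpha}&\text{under Assumption P},\\[2mm]
\dfrac t\tau\Big(1+\log\dfrac Bt\Big)&\text{under Assumption E}.
\end{cases}
$$

*Proof.* Let $f(x)=Ax^{-\alpha}$ or $f(x)=Be^{-\tau x}$, and let $a\ge 0$ solve $f(a)=t$. Since $f$ is decreasing, the sum is at most

$$
\int_0^\infty\min(f(x),t)\,dx=ta+\int_a^\infty f(x)\,dx.
$$

In the first case $a=(A/t)^{1/\alpha}$ and the last integral equals $ta/(\alpha-1)$. In the second case $a=\tau^{-1}\log(B/t)$ and it equals $t/\tau$. $\blacksquare$

We can now prove the main theorem.

**Theorem 4.2.** *For every probability measure $\mu$ and every $n\ge1$,*

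$$
\mathbb E\,d_{KT}(\mu,\mu_n)\le2\sum_{i\ge1}\min(\lambda_i,n^{-1/2}).
\tag{2}
$$

- *Under Assumption P,*

$$
\mathbb E\,d_{KT}(\mu,\mu_n)\le\frac{2\alpha A^{1/\alpha}}{\alpha-1}\,n^{-\frac12+\frac1{2\alpha}},
\qquad\text{hence}\qquad
d_{KT}(\mu,\mu_n)\lesssim_{\mu^{\otimes n}}n^{-\frac12+\frac1{2\alpha}}.
$$

- *Under Assumption E,*

$$
\mathbb E\,d_{KT}(\mu,\mu_n)\le\frac{2+2\log B+\log n}{\tau\sqrt n},
\qquad\text{hence}\qquad
d_{KT}(\mu,\mu_n)\lesssim_{\mu^{\otimes n}}\frac{\log n}{\sqrt n}.
$$

*In particular, both statements in (1) hold.*

*Proof.* The operators $\varphi(x_j)\varphi(x_j)^*$ are independent unit vectors for the Hilbert norm $\|\cdot\|_2$. Their common mean is $\Sigma_\mu$ and their average is $\Sigma_{\mu_n}$. Therefore

$$
\big(\mathbb E\|\Sigma_\mu-\Sigma_{\mu_n}\|_2\big)^2\le\mathbb E\|\Sigma_\mu-\Sigma_{\mu_n}\|_2^2=\frac{1-\|\Sigma_\mu\|_2^2}{n}\le\frac1n.
$$

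Apply Lemma 3.1 with $\nu=\mu_n$ and take expectations term by term. Since $\mathbb E\min(\lambda,Y)\le\min(\lambda,\mathbb EY)$, this gives (2). The two cases follow from Lemma 4.1 with $t=n^{-1/2}$. $\blacksquare$

The proof of the theorem of Castellanos et al. is now complete.

### 4.2 Sharper rates

Castellanos et al. leave open whether the dependence on $\alpha$ can be improved. It can, by comparing the square roots of the two operators along each eigenvector of $\Sigma_\mu$.

**Proposition 4.3.** *For every probability measure $\mu$ and every $n\ge1$,*

$$
\mathbb E\,d_{KT}(\mu,\mu_n)\le5\sum_{i\ge1}\min\Big(\lambda_i,\sqrt{\lambda_i/n}\Big),
\qquad
\mathbb E\,d_{KBW}(\mu,\mu_n)^2\le2\sum_{i\ge1}\min(\lambda_i,1/n).
$$

**Corollary 4.4.** *The following rates hold in expectation, and hence in the sense of $\lesssim_{\mu^{\otimes n}}$.*

| Assumption | $d_{KT}(\mu,\mu_n)$ | $d_{KBW}(\mu,\mu_n)$ |
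|---|---|---|
| P, $1<\alpha<2$ | $n^{-1+1/\alpha}$ | $n^{-1/2+1/(2\alpha)}$ |
| P, $\alpha=2$ | $n^{-1/2}\log n$ | $n^{-1/4}$ |
| P, $\alpha>2$ | $n^{-1/2}$ | $n^{-1/2+1/(2\alpha)}$ |
| E | $n^{-1/2}$ | $n^{-1/2}(\log n)^{1/2}$ |

Both results are proved in Appendix A. The last column improves the rates $n^{-1/4+1/(4\alpha)}$ and $n^{-1/4}(\log n)^{3/4}$ that Castellanos et al. deduce from (1). Appendix A.3 gives a kernel and measures for which $\mathbb E\,d_{KT}(\mu,\mu_n)$ has exactly the orders in the middle column.

## 5 Conclusion

The dimension-free rates of the kernel trace distance follow from the variance of MMD and from the fact that density operators are positive with trace one. A second elementary argument shows that $d_{KT}$ converges at the rate $n^{-1/2}$ whenever $\sum_i\sqrt{\lambda_i}$ is finite. Our lower bound concerns the empirical measure and one particular kernel. We do not address minimax rates for a prescribed kernel on $\mathbb R^d$.

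## A PROOFS

This appendix concerns Section 4.2 only.

### A.1 Proof of Proposition 4.3

Set $R=\Sigma_\mu^{1/2}$, $T=\Sigma_{\mu_n}^{1/2}$, $H=R-T$ and $\Delta=\Sigma_\mu-\Sigma_{\mu_n}$. We first show that every unit vector $e$ with $\Sigma_\mu e=\lambda e$ satisfies

$$
\mathbb E\|He\|^2\le\min(2\lambda,1/n).
\tag{3}
$$

Since $He=(\sqrt\lambda\,I-T)e$ and $T$ is positive semi-definite,

$$
\|He\|^2\le\lambda+\langle e,\Sigma_{\mu_n}e\rangle.
$$

The right side has mean $2\lambda$. This gives the first bound in (3) and settles the case $\lambda=0$.

For $\lambda>0$, we adapt the classical comparison of the Hellinger distance with the $\chi^2$-divergence (see Bădescu et al., 2017, Section 3.1, for quantum versions). We have $\Delta e=(\sqrt\lambda\,I+T)He$, so positivity of $T$ gives $\|\Delta e\|^2\ge\lambda\|He\|^2$. Moreover, $\Sigma_{\mu_n}e$ is the average of the independent vectors $\langle\varphi(x_j),e\rangle\varphi(x_j)$. Each has mean $\lambda e$ and expected squared norm $\lambda$. Thus

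$$
\lambda\,\mathbb E\|He\|^2\le\mathbb E\|\Delta e\|^2=\frac{\lambda-\lambda^2}{n},
$$

which proves (3).

**Bures distance.** Sum (3) over an orthonormal eigenbasis of $\Sigma_\mu$, including a basis of its kernel. This gives

$$
\mathbb E\|H\|_2^2\le2\sum_i\min(\lambda_i,1/n).
\tag{4}
$$

The bound for $d_{KBW}$ follows, because

$$
d_{KBW}(\mu,\mu_n)^2=2-2\|TR\|_1\le2-2\operatorname{Tr}(TR)=\|H\|_2^2.
$$

**Trace distance.** Expanding $T^2=(R-H)^2$ gives $\Delta=HR+RH-H^2$. Here $HR=\sum_i\sqrt{\lambda_i}\,(He_i)e_i^*$, and $RH$ is its adjoint. Hence

$$
\|\Delta\|_1\le2\sum_i\sqrt{\lambda_i}\,\|He_i\|+\|H\|_2^2.
$$

Put $u_i=\min(\lambda_i,\sqrt{\lambda_i/n})$. By (3), $\sqrt{\lambda_i}\,\mathbb E\|He_i\|\le\sqrt2\,u_i$. Since $\min(\lambda_i,1/n)\le u_i$, (4) gives $\mathbb E\|H\|_2^2\le2\sum_iu_i$. Altogether,

$$
\mathbb E\|\Delta\|_1\le(2\sqrt2+2)\sum_iu_i\le5\sum_iu_i. \qquad\blacksquare
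$$

### A.2 Proof of Corollary 4.4

The rates for $d_{KBW}$ follow from Proposition 4.3, Lemma 4.1 with $t=1/n$, and Jensen's inequality.

For $d_{KT}$ under Assumption E, it suffices to note that $\sum_i\sqrt{\lambda_i}<\infty$. Under Assumption P, let $l=\lceil n^{1/\alpha}\rceil$. Then

$$
\sum_iu_i\le\sqrt{\frac An}\,\sum_{i\le l}i^{-\alpha/2}+\frac{A\,l^{1-\alpha}}{\alpha-1}.
$$

The last term is $O(n^{-1+1/\alpha})$. The sum over $i\le l$ is $O(n^{1/\alpha-1/2})$ for $\alpha<2$, $O(\log n)$ for $\alpha=2$, and $O(1)$ for $\alpha>2$. $\blacksquare$

### A.3 Optimality of the rates for $d_{KT}$

Take $\mathcal X=\{1,2,\dots\}$ with the discrete topology and the strictly positive definite kernel $k(x,y)=\mathbf 1_{x=y}$. Given a nonincreasing probability vector $(\lambda_i)$, set $\mu(\{i\})=\lambda_i$. Both density operators are diagonal, $\Sigma_\mu$ has eigenvalues $\lambda_i$, and

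$$
d_{KT}(\mu,\mu_n)=\frac1n\sum_i|Y_i|,\qquad Y_i=n\mu_n(\{i\})-n\lambda_i.
$$

Each $Y_i$ is a centred binomial variable, with variance $v_i=n\lambda_i(1-\lambda_i)$ and fourth moment at most $v_i+3v_i^2$. Hölder's inequality $\mathbb EY_i^2\le(\mathbb E|Y_i|)^{2/3}(\mathbb EY_i^4)^{1/3}$ gives

$$
\mathbb E|Y_i|\ge\frac{v_i}{\sqrt{1+3v_i}}\ge\frac12\min(v_i,\sqrt{v_i}).
$$

For $i\ge2$ we have $\lambda_i\le1/2$, so $v_i\ge n\lambda_i/2$. Consequently,

$$
\mathbb E\,d_{KT}(\mu,\mu_n)\ge\frac14\sum_{i\ge2}\min\Big(\lambda_i,\sqrt{\lambda_i/n}\Big).
$$

If $\lambda_i=c\,i^{-\alpha}$, the last sum is at least $\sqrt{c/n}\,\sum_{2\le i\le(cn)^{1/\alpha}}i^{-\alpha/2}$. For large $n$, this has the order stated in Corollary 4.4 in each of the three ranges of $\alpha$. If $\lambda_i=c\,e^{-\tau i}$, the term $i=2$ alone has order $n^{-1/2}$. $\blacksquare$
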